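# Optimal Acceleration of Stochastic Gradient MCMC via Variance-Reduced Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced replica exchange makes the energy estimates accurate and leaves the gradients noisy. We determine how much this design can gain. Consider a possibly non-convex target on $\mathbb R^d$ with log-Sobolev constant $\alpha$, $\beta$-smooth losses, and gradient noise of variance $\sigma^2$ at the starting point. Put $\kappa=\beta/\alpha$. We prove that the numbers $G$ of single-datum queries and $E$ of accurate energies needed for sampling obey
$$G\cdot E=\widetilde\Theta\big(\kappa^2d+\sigma^2/\alpha\big)$$
for all $E$ between a polylogarithm and a constant multiple of $d$. The upper bound is polylogarithmic in the accuracy, needs only a second moment of the gradient noise, and extends to simulating replica exchange on any smooth landscape. The lower bound holds for every algorithm, even with exact energies. In high dimension, accurate energies therefore reduce the complexity of stochastic gradient sampling to its square root, and no further.

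## 1 Introduction

Stochastic gradient Monte Carlo (Welling & Teh, 2011) is usually accelerated by reducing the variance of the gradient (Dubey et al., 2016). Deng et al. (2021) took another route for replica exchange. They applied control variates to the energy alone, and asked whether gradient noise has to be avoided at all in non-convex problems. Their accurate energies enter only the swaps, and their error bound keeps a term due to gradient noise. This leaves a basic question open: *what are accurate energies worth when the gradients stay noisy?*

Each kind of information has been studied on its own. Chen et al. (2026) reach total variation error $\delta$ with $\widetilde O(\kappa\sqrt d+\sigma^2/\alpha)$ stochastic gradients if the noise is sub-exponential of size $\sigma$ everywhere. They also give a bound of $\widetilde O(\kappa d)$ using energies alone. If the gradient noise only has bounded variance, then $\Omega(\sigma^2/(\alpha\delta))$ gradients are necessary (Chen et al., 2026; Ou & Wang, 2026). Methods that use both gradients and energies exist (Zhang et al., 2020), but we know of no result that identifies their best possible cost.

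In this paper we show that *the two kinds of information multiply*. With $E$ energies, the number of stochastic gradients can be divided by $E$, and a matching lower bound holds for $E\le cd$. Balancing the two counts gives
$$\widetilde O\big(\kappa\sqrt d+\sigma/\sqrt\alpha\big)$$
queries in total. The noise term is the square root of the previous one, and the dependence on $1/\delta$ is polylogarithmic even for heavy tails. The algorithm never computes the full gradient at a snapshot. It uses a few energies to *sample the sum of that gradient and the thermal noise*. For sums of $N$ losses, the method also improves the best bound we know under a log-Sobolev inequality, from $\widetilde O(N+\kappa(\sqrt{Nd}+N^{2/3}d^{1/3}))$ to $\widetilde O(N+\kappa\sqrt{Nd})$. These bounds are quoted for an initial Rényi divergence of $\widetilde O(d)$, the usual cold start.

## 2 Preliminaries

The energy is $L(x)=\mathbb E\,\ell(x,\xi)$, where $\xi$ is a random datum, and the target is $\pi\propto e^{-L}$. An algorithm makes two kinds of queries.

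- A **data query** names a point $x$ and either a fresh datum or an earlier one. It returns $\ell(x,\xi)$ and $\nabla\ell(x,\xi)$.
- An **energy query** returns an unbiased estimate of $L(x)$ with noise of order one. This is the accuracy at which noisy swaps become effective. Exact energies are a special case.

We denote the two counts by $G$ and $E$. Each loss is $\beta$-smooth. The initial law has Rényi-2 divergence at most $\Delta$ from the target, and the gradient noise has variance at most $\sigma^2$ at the initial point. Appendix A states these assumptions formally. The notation $\widetilde O$ hides powers of logarithms of the parameters and of $1/\delta$. All query bounds hold on every run.

**The reference chain.** The state is $\mathbf x=(x^{(1)},x^{(2)},s)$. Particle $s\in\{1,2\}$ has temperature $1$ and the other has temperature $\tau\ge1$. The invariant law is
$$\Pi(\mathbf x)\propto\exp\big(-L(x^{(s)})-L(x^{(3-s)})/\tau\big).$$
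A *local step* of a particle at temperature $\vartheta$ is a step of the proximal sampler (Lee et al., 2021):
$$y^\circ\sim\mathcal N(x,\eta\vartheta I),\qquad x'\sim\text{density}\propto\exp\Big(-\frac1\vartheta\Big[L(x')+\frac{|x'-y^\circ|^2}{2\eta}\Big]\Big).\tag{1}$$
It preserves $\Pi$ and corresponds to time $\eta$ of the Langevin diffusion. A *swap* redraws $s$ from its conditional law, which is proportional to $e^{-\gamma L(x^{(s)})}$ with $\gamma=1-1/\tau$.

The reference chain runs for time $T$ in $n$ blocks of length $t=T/n$. In each block both particles take $m$ local steps of size $\eta=t/m$. A swap follows each block in any prescribed set of blocks. This chain uses the full data throughout.

**Rejection with a noisy exponent.** We use the following routine of Chen et al. (2026). Let $q$ be a law, and let $W(z)$ be a random variable with mean $w(z)$ that we can draw repeatedly. Let $p$ be an even integer of logarithmic size.

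> $\mathrm{Reject}(q,W)$: Draw $z\sim q$, $J\sim\mathrm{Poisson}(2)$, and independent copies $W_1,\dots,W_J$ of $W(z)$. Clip them to $[-1,1]$ and accept $z$ with probability $\prod_j(1+W_j)/2$. Otherwise repeat. Return an arbitrary point if more than $8p$ proposals or $30p$ copies would be needed.

When $W$ is small with high probability, the output is very close to the law proportional to $q\,e^{w}$ (Lemma D1).

## 3 Turning Gradient Error into Thermal Noise

Fix a block and a particle. Its position $a$ at the start of the block is the *anchor*. As in SVRG (Johnson & Zhang, 2013), subtract the tangent plane:
$$\ell_a(x,\xi)=\ell(x,\xi)-\ell(a,\xi)-\langle\nabla\ell(a,\xi),x-a\rangle,\qquad L_a=\mathbb E\,\ell_a .$$
Then $|\nabla\ell_a(x,\xi)|\le\beta|x-a|$. Completing the square with $y=y^\circ-\eta\nabla L(a)$ rewrites (1) as
$$y=x+u,\quad u\sim\mathcal N(-\eta\nabla L(a),\eta\vartheta I),\qquad x'\sim\text{density}\propto\exp\Big(-\frac1\vartheta\Big[L_a(x')+\frac{|x'-y|^2}{2\eta}\Big]\Big).\tag{2}$$
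The full gradient now appears only as the mean of $m$ independent Gaussian vectors. Their sum is sufficient for that mean. Hence *one draw from $\mathcal N(-t\nabla L(a),tI)$ can replace the full gradient for the whole block*.

To make this draw, we start from a rough *pilot* $\hat g$ whose error is somewhat below $t^{-1/2}$. We propose $-t\hat g+\sqrt t\,z$ with $z$ standard Gaussian. Up to a constant, the log-likelihood ratio is the scalar $\sqrt t\langle\hat g-\nabla L(a),z\rangle$, which energies can estimate. Let $\widehat L(x)$ denote a fresh average of $400p^3$ energy queries, and let $a^\pm=a\pm\sqrt t\,z$. An unbiased estimate of this scalar is
$$W(z)=\sqrt t\langle\hat g,z\rangle-\frac{\widehat L(a^+)-\widehat L(a^-)}2+\frac1{2m}\sum_{i=1}^m\big[\ell_a(a^+,\xi_i)-\ell_a(a^-,\xi_i)\big].\tag{3}$$

After the correction, the law of the draw no longer depends on the pilot. So the same pilot error can be carried through many blocks without accumulating bias, and the pilots can share their data. For $k\ge1$, let $k^-$ be $k$ with its lowest non-zero binary digit cleared. With $a_k$ the anchor of block $k$, set
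$$\hat g_k=\hat g_{k^-}+\frac1{b_k}\sum_{i=1}^{b_k}\big[\nabla\ell(a_k,\xi_i)-\nabla\ell(a_{k^-},\xi_i)\big],\qquad b_k=m(k-k^-).\tag{4}$$

The first pilot is a median of means (Hsu & Sabato, 2016). Form $p$ averages of $n_0$ gradients at $a_0$. Around each, take the smallest ball that contains more than half of the averages. Let $\hat g_0$ be the centre of the smallest of these balls.

**Algorithm 1 (Energy-corrected replica exchange).** The parameters $p,m,n_0$ are given in (6). All data and all standard Gaussian vectors $Z_j,Z'$ are fresh. For $k=0,\dots,n-1$, run steps 1–3 for each particle, with its anchor $a=a_k$ and temperature $\vartheta$. Then run step 4 if a swap is scheduled.

1. **Pilot.** Compute $\hat g_k$.
2. **Thermal noise.** Draw $z=\mathrm{Reject}(\mathcal N(0,I),W)$ with $W$ from (3). With $\bar Z=m^{-1}\sum_{j=1}^mZ_j$, set
$$U=-t\hat g_k+\sqrt t\,z+\sqrt{t(\vartheta-1)}\,Z_0,\qquad u_j=U/m+\sqrt{\eta\vartheta}\,(Z_j-\bar Z).$$
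3. **Local steps.** For $j=1,\dots,m$, put $y=x+u_j$ and move to $x=y+\sqrt{\eta\vartheta}\,z$, where $z=\mathrm{Reject}(\mathcal N(0,I),W)$ and
$$W(z)=\vartheta^{-1}\big[\ell_a(y+\sqrt{\eta\vartheta}\,Z',\xi)-\ell_a(y+\sqrt{\eta\vartheta}\,z,\xi)\big].\tag{5}$$
4. **Swap.** Draw $\lambda_h=\widehat L(x^{(h)})$ for $h=1,2$. Set $s=\mathrm{Reject}(q,W)$, where $q(h)\propto e^{-\gamma\lambda_h}$ and $W(h)=\gamma(\lambda_h-\widehat L(x^{(h)}))$.

**Variants.** If energies are cheaper than data, the local steps can use energies too, and the pilots can be cruder. This variant also works when a datum cannot be queried twice. It is given in Appendix B.2.

**Related work.** The closest algorithms are those of Deng et al. (2021) and Zhang et al. (2020). The latter correct stretches of stochastic gradient dynamics with full-data Metropolis tests. Gradient noise is treated as heat by Chen et al. (2014) and Das et al. (2023), who compensate for its covariance. Step 2 needs no covariance estimate.

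Several ingredients are borrowed. Step 3 follows Gopi et al. (2022) and Chen et al. (2026). Tree-structured gradient differences like (4) appear in private optimization (Asi et al., 2021). Lemma 1 applies the exponential conjugation of Davies (1989) and is related to the Markov type inequality of Ball (1992). Our contribution is the product law: the upper bound obtained by sampling the snapshot drift from shared pilots, and the matching lower bound.

## 4 Theoretical properties

Throughout, Assumptions 1–3 of Appendix A hold, $0<\delta\le1/4$, and $D=d+\Delta+p$. The pilots are cheap because the particles move diffusively, whatever the landscape and the swap schedule.

**Lemma 1 (Diffusive displacement).** *Let $X$ be the displacement of one particle of the reference chain between two fixed times that are $j$ of its local steps apart. Then $|X|^2\le16\,j\eta\tau D$ with probability at least $1-e^{-p}$.*

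Both the squared displacement and the batch size in (4) are proportional to $k-k^-$. Each dyadic scale therefore contributes the same error and the same total cost.

**Lemma 2 (Pilot accuracy).** *Compute the pilots along one particle of the reference chain. This takes $O(p(nm+n_0))$ data queries. With probability at least $1-2ne^{-p}$,*
$$|\hat g_k-\nabla L(a_k)|\le0.04/\sqrt{pt}\quad\text{for all }k<n.$$

**Lemma 3 (Thermal noise).** *If $|\hat g-\nabla L(a)|\le0.04/\sqrt{pt}$, then the vector $-t\hat g+\sqrt t\,z$ of step 2 is within total variation $13e^{-p/2}$ of $\mathcal N(-t\nabla L(a),tI)$.*

The first main result uses no convexity, dissipativity or functional inequality.

**Theorem 1 (Simulation of replica exchange).** *For every $T>0$ and $n\ge1$, the whole path of Algorithm 1 is within total variation $\delta$ of the path of the reference chain. The query counts are*
$$E=\widetilde O(n),\qquad G=\widetilde O\Big(n+\frac{\tau\beta^2T^2(d+\Delta)+T\sigma^2}{n}\Big).$$

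The proofs are in Appendix B.1. The algorithm inherits, up to $\delta$, any total variation guarantee of the full-data chain, including any acceleration due to its swaps.

Now suppose that $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$, with $\kappa=\beta/\alpha\ge1$. Put
$$V=\kappa^2(d+\Delta)+\sigma^2/\alpha .$$

**Theorem 2 (Upper bound).** *For every integer $n\ge1$, one can sample within total variation $\delta$ of $\pi$ with*
$$E=\widetilde O(n),\qquad G=\widetilde O(1+V/n).$$

The proof is in Appendix B.2. The next theorem, proved in Appendix C, shows that this trade-off is optimal.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. Fix $d$, $\alpha$, $\kappa\ge4$, $\sigma\ge0$ and $\Delta\ge4d$. Suppose that an algorithm makes at most $G$ data queries and $E$ exact energy queries, and is within total variation $1/4$ of $\pi$ on every instance with these parameters. If $E+1\le cd$, then*
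$$G\,(E+1)\ge c\big(\kappa^2d+\sigma^2/\alpha\big).$$
*This holds even if $L$ is restricted to be $\alpha$-strongly convex.*

The term $\sigma^2/\alpha$ is already forced by noise whose variance is at most $\sigma^2$ everywhere. The term $\kappa^2d$ is forced by noise that grows away from the starting point, as smoothness and the noise assumption of Deng et al. (2021) both allow. For bounded $\kappa$, the theorem gives $G+E=\Omega(\sqrt d)$. By contrast, $d^{o(1)}$ exact first-order queries suffice at constant accuracy when the condition number is at most $2$ and the minimizer is known (OpenAI, 2026).

**Corollary 1 (Square-root law).** *Let $d$ exceed a universal constant, and let $\kappa\ge4$ and $4d\le\Delta=\widetilde O(d)$.*

1. *Without energies, the complexity of sampling is $\widetilde\Theta(V)$ for fixed $\delta$, and $\Omega(\sigma^2/(\alpha\delta))$ as $\delta\to0$.*
2. *With exact energies and $\kappa\le\sqrt d$, the least possible $G+E$ is $\widetilde\Theta(\min\{\sqrt V,d\})$, with polylogarithmic dependence on $1/\delta$.*

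So the gain from accurate energies is exponential in the accuracy. In the other parameters it is quadratic, until $d$ energies become affordable and determine a whole gradient.

For finite sums we can charge every energy query a full pass over the data.

**Corollary 2 (Finite sums).** *If $L$ is the average of $N$ possibly non-convex $\beta$-smooth losses, then $\widetilde O(N+\kappa\sqrt{N(d+\Delta)})$ evaluations of single losses and their gradients suffice. Only one full gradient is computed.*

*Proof.* Compute $\hat g_0$ exactly. This removes $\sigma$, which enters only through $\hat g_0$. The total cost is $\widetilde O(Nn+\kappa^2(d+\Delta)/n)$. Take $n=\lceil\kappa\sqrt{(d+\Delta)/N}\rceil$. ∎

For $N>d$, this rate was known under strong convexity (Lee et al., 2021). Under a log-Sobolev inequality, it removes the term $\kappa N^{2/3}d^{1/3}$ from Chen et al. (2026, Section 3.4).

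Part of the gain survives when data cannot be reused.

**Proposition 1 (Arbitrary stochastic gradients).** *Assume only that $L$ itself is $\beta$-smooth. Replace data queries by independent unbiased gradient estimates of variance at most $\sigma^2$ at every point. Then one can sample within total variation $\delta$ of $\pi$ with*
$$G+E=\widetilde O\Big(\sqrt V+\big(\kappa^2(d+\Delta)\,\sigma^2/\alpha\big)^{1/3}\Big).$$

## 5 Conclusion

Accurate energies and noisy gradients trade off along the curve $GE=\widetilde\Theta(\kappa^2d+\sigma^2/\alpha)$. This justifies spending variance reduction on the energy, and it gives the limit of what such a scheme can achieve.

Three questions remain open. The lower bound stops at $E=cd$. It concerns an unlimited supply of data, so it does not show that Corollary 2 is optimal. We also do not know whether the last term of Proposition 1 is necessary. Our constants and logarithmic factors are chosen to keep the proofs short, and we make no claim about practical performance.

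## A Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The vectors $Z,Z'$ are independent standard Gaussians in $\mathbb R^d$. Real arithmetic is exact.

**Assumption 1 (Smoothness).** For every $\xi$, the map $\nabla\ell(\cdot,\xi)$ is $\beta$-Lipschitz. The loss and its gradient are integrable in $\xi$. The functions $e^{-L}$ and $e^{-L/\tau}$ are integrable in $x$.

**Assumption 2 (Energy oracle).** A query at $x$ returns $L(x)+\zeta$. Given $x$, the noise $\zeta$ is independent of the past, has mean zero, and satisfies $\|\zeta\|_r\le r$ for all $r\ge2$.

**Assumption 3 (Initialization).** We can draw from a law $\mu_0$ with $\log\int(d\mu_0/d\Pi)^2d\Pi\le\Delta$. For a single particle, read $\pi$ for $\Pi$. Almost every initial position $x$ satisfies $\mathbb E_\xi|\nabla\ell(x,\xi)-\nabla L(x)|^2\le\sigma^2$.

**Parameters.** Let $p$ be the smallest positive even integer for which
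$$m=\lceil10^6p^4\tau\beta^2t^2D\rceil\quad\text{satisfies}\quad p\ge2\log(77nm/\delta),\qquad\text{and let}\quad n_0=1+\lfloor10^6pt\sigma^2\rfloor.\tag{6}$$
Since $m$ grows polynomially in $p$, we have $p=O(\log(n+\tau\beta^2T^2(d+\Delta)+1/\delta))$. Also $p\ge\lceil\log_2n\rceil$, and
$$\varepsilon:=\beta\sqrt{\eta t\tau D}=\beta t\sqrt{\tau D/m}\le10^{-3}p^{-2},\qquad\beta\eta\sqrt D\le\varepsilon.\tag{7}$$

**Standard facts.** Markov's inequality gives $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. Gaussian moments satisfy $\|Z\|_p\le\sqrt{d+p}$ and $\|\langle v,Z\rangle\|_p\le\sqrt p\,|v|$. For independent centred random vectors,
$$\Big\|\sum_iX_i\Big\|_p^2\le p\sum_i\|X_i\|_p^2.\tag{8}$$
Rio (2009) proves this for real martingale differences. The vector case follows by applying it to $\langle X_i,Z\rangle$ with an independent $Z$. In particular,
$$\|\widehat L(x)-L(x)\|_p\le1/20.\tag{9}$$

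## B Upper bounds via variance-reduced energies

### B.1 Simulation of replica exchange

**Proof of Lemma 1.** Write $x$ for the position of the chosen particle and fix $v\in\mathbb R^d$. For each move $\mathbf x\to\mathbf x'$ of the chain, define
$$P_v\psi(\mathbf x)=\mathbb E\big[e^{\langle v,x'-x\rangle}\psi(\mathbf x')\mid\mathbf x\big].$$
A swap or a step of the other particle preserves $\Pi$ and fixes $x$. For such a move, $P_v$ is a contraction on $L^2(\Pi)$.

For a local step of the chosen particle, take $\mathbf x\sim\Pi$. The second half of (1) redraws $x$ from its conditional law, so $(\mathbf x',y^\circ)$ has the same law as $(\mathbf x,y^\circ)$. Given $\mathbf x$, the vector $y^\circ-x$ is centred Gaussian with covariance at most $\eta\tau I$. By Cauchy–Schwarz,
$$|\langle\phi,P_v\psi\rangle_\Pi|\le\Big(\mathbb E\,\phi(\mathbf x)^2e^{2\langle v,y^\circ-x\rangle}\Big)^{1/2}\Big(\mathbb E\,\psi(\mathbf x')^2e^{2\langle v,x'-y^\circ\rangle}\Big)^{1/2}\le e^{2\eta\tau|v|^2}\|\phi\|_{L^2(\Pi)}\|\psi\|_{L^2(\Pi)}.$$

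Let $f$ be the density of the chain with respect to $\Pi$ at the earlier time. Every move preserves $\Pi$, so $\|f\|_{L^2(\Pi)}\le e^{\Delta/2}$. Composing the operators of the intervening moves gives
$$\mathbb Ee^{\langle v,X\rangle}=\langle f,P_v^{(1)}P_v^{(2)}\cdots1\rangle_\Pi\le e^{\Delta/2+2j\eta\tau|v|^2}.$$
Apply Lemma D3 with $S=4j\eta\tau$. ∎

We also need a bound on the gradient at an anchor.

**Lemma B1.** *At any fixed time, a particle of the reference chain satisfies $|\nabla L(x)|^2\le8\beta\tau D$ with probability at least $1-e^{-p}$.*

*Proof.* Smoothness gives
$$e^{-L(x-\vartheta v)/\vartheta}\ge e^{-L(x)/\vartheta}\,e^{\langle v,\nabla L(x)\rangle-\beta\vartheta|v|^2/2}.$$
Integrating in $x$, for each of the two temperatures, yields $\mathbb E_\Pi e^{\langle v,\nabla L(x)\rangle}\le e^{\beta\tau|v|^2/2}$. By Cauchy–Schwarz, the same expectation under the law of the chain is at most $e^{\Delta/2+\beta\tau|v|^2}$. Apply Lemma D3 with $S=2\beta\tau$. ∎

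**Proof of Lemma 2.** Put $R=6\sigma/\sqrt{n_0}$. Each of the $p$ initial averages is farther than $R$ from $\nabla L(a_0)$ with probability at most $1/36$. So at least half of them are that far with probability at most $2^p36^{-p/2}\le e^{-p}$. Otherwise the selected ball has radius at most $2R$ and contains an average within $R$ of $\nabla L(a_0)$. In that case
$$|\hat g_0-\nabla L(a_0)|\le3R\le0.018/\sqrt{pt}.$$

For $k\ge1$, Lemma 1 gives $|a_k-a_{k^-}|\le4\sqrt{(k-k^-)t\tau D}$, except with probability $e^{-p}$. Condition on anchors that satisfy this bound. After centring, each summand in (4) has norm at most $2\beta|a_k-a_{k^-}|$. By (8), the error of their average has $L^p$ norm at most
$$\sqrt{\frac p{m(k-k^-)}}\cdot8\beta\sqrt{(k-k^-)t\tau D}=\frac{8\sqrt p\,\varepsilon}{\sqrt t}.$$
This error is therefore at most $22\sqrt p\,\varepsilon/\sqrt t$, except with probability $e^{-p}$.

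The recursion from $k$ to $0$ has at most $p$ terms. By (7), their errors add up to at most $0.022/\sqrt{pt}$. A union bound over the $2n-1$ exceptional events proves the accuracy claim.

At most $n/2^j$ indices $k<n$ have $k-k^-=2^j$, and at most $p$ values of $j$ occur. So (4) uses at most $2pnm$ queries, and the first pilot uses $pn_0$. ∎

**Proof of Lemma 3.** Let $r=\nabla L(a)-\hat g$. By the definition of $L_a$,
$$L(a^+)-L(a^-)-\big[L_a(a^+)-L_a(a^-)\big]=2\sqrt t\langle\nabla L(a),z\rangle.$$
Hence (3) has mean $w(z)=-\sqrt t\langle r,z\rangle$. Tilting $\mathcal N(0,I)$ by $e^w$ gives $\mathcal N(-\sqrt t\,r,I)$. Under this law, $-t\hat g+\sqrt t\,z$ has the required distribution. It remains to check the hypotheses of Lemma D1.

First, $\mathbb Ee^{2w(Z)}=e^{2t|r|^2}\le2$. Next, put $\psi(z,\xi)=\frac12[\ell_a(a^+,\xi)-\ell_a(a^-,\xi)]$. Then $W(z)$ is the sum of three terms: $w(z)$, an energy error, and
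$$\phi(z)=\frac1m\sum_{i=1}^m\big(\psi(z,\xi_i)-\mathbb E_\xi\psi(z,\xi)\big).$$
For $z=Z$, the first two terms have $L^p$ norms at most $0.04$ and $0.05$, by the hypothesis and by (9).

For fixed data, $\phi$ is odd, so its Gaussian mean is zero. Jensen's inequality and Lemma D2(i) give $\|\phi(Z)\|_p\le2\sqrt p\,\|\nabla\phi(Z)\|_p$. For fixed $z$ we have $|\nabla_z\psi|\le\beta t|z|$. By (8), the $L^p$ norm of $\nabla\phi(z)$ over the data is then at most $2\beta t|z|\sqrt{p/m}$. By Fubini's theorem,
$$\|\phi(Z)\|_p\le4p\beta t\sqrt{(d+p)/m}\le4p\varepsilon\le0.002.$$
Thus $\|W(Z)\|_p\le1/e$, and Lemma D1 applies. ∎

**Lemma B2 (Local steps and swaps).**

1. *If $|y-a|\le9\sqrt{t\tau D}$, then the new position in step 3 is within total variation $13e^{-p/2}$ of the law of $x'$ in (2).*
2. *If $|\lambda_h-L(x^{(h)})|\le e/20$ for both $h$, then step 4 is within total variation $13e^{-p/2}$ of an exact swap.*

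*Proof.* For the first claim, put $\phi_\xi(z)=\vartheta^{-1}\ell_a(y+\sqrt{\eta\vartheta}\,z,\xi)$ and $\Phi=\mathbb E_\xi\phi_\xi$. The mean of (5) is $w=\mathbb E\Phi(Z')-\Phi$, which is the tilt required by (2). Since $\vartheta\ge1$,
$$|\nabla\phi_\xi(z)|\le\beta\sqrt\eta\,|y-a|+\beta\eta|z|\le9\varepsilon+\beta\eta|z|.$$
The same bound holds for $\nabla\Phi$. Lemma D2 and (7) give $\|W(Z)\|_p\le20\sqrt p\,\varepsilon\le1/e$ and $\mathbb Ee^{2w(Z)}\le2$.

For the second claim, $q(h)e^{w(h)}$ is proportional to $e^{-\gamma L(x^{(h)})}$. We have $|w|\le e/20$, so $e^{2w}\le2$. By (9), $\|W\|_p\le(e+1)/20\le1/e$. In both cases Lemma D1 applies. ∎

**Proof of Theorem 1.** Define the *ideal run* by replacing every call of Reject with an exact draw from the law proportional to $qe^w$.

In the ideal run, $U\sim\mathcal N(-t\nabla L(a),t\vartheta I)$ given the past, whatever the pilot is. The mean of independent Gaussian vectors with a common law is independent of their deviations from that mean. So $u_1,\dots,u_m$ are independent with law $\mathcal N(-\eta\nabla L(a),\eta\vartheta I)$. By (2), the states of the ideal run form the reference chain.

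Say that a call is *good* if its input satisfies the hypothesis of Lemma 3 or Lemma B2. We bound the probability that the ideal run makes a call that is not good, one particle at a time.

- For step 2, Lemma 2 gives the bound $2ne^{-p}$.
- For step 3, write $y-a=(x-a)+(y^\circ-x)-\eta\nabla L(a)$. Apply Lemmas 1, D3 and B1 to the three terms. Outside $2nm+n$ events of probability at most $e^{-p}$ each,
$$|y-a|\le4\sqrt{t\tau D}+2\sqrt{\eta\tau D}+\eta\sqrt{8\beta\tau D}\le9\sqrt{t\tau D}.$$
Here we used $\eta\le t$ and $\beta\eta\le1$.
- For step 4, (9) gives the bound $ne^{-p}$.

For both particles together, the total is at most $12nme^{-p}$.

Now couple the real run with the ideal run. While they agree, use the same randomness outside Reject and a maximal coupling at each call. There are at most $5nm$ calls, and a good call separates the runs with probability at most $13e^{-p/2}$. So the paths differ with probability at most
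$$12nme^{-p}+65nme^{-p/2}\le77nme^{-p/2}\le\delta.$$

Finally, each call draws at most $30p$ copies of $W$. A copy costs $3m$ data queries in step 2 and three data queries in step 3. It costs $O(p^3)$ energy queries in steps 2 and 4. With Lemma 2, this gives $E=O(p^4n)$ and $G=O(p(nm+n_0))$. Substituting (6) and $t=T/n$ completes the proof. ∎

### B.2 Sampling under a log-Sobolev inequality

**Proof of Theorem 2.** Take $\tau=1$ and no swaps. Theorem 1 then covers a single particle: start a second one independently, which only doubles $\Delta$, and discard it.

Chen et al. (2022, Theorem 3) prove that $K$ steps of (1) with $\vartheta=1$ reduce $\mathrm{KL}(\cdot\|\pi)$ by a factor of at least $(1+\alpha\eta)^{2K}$. Since $\alpha\eta\le1$, this factor is at least $e^{\alpha\eta K}$. Also $\mathrm{KL}(\mu_0\|\pi)\le\Delta$. By Pinsker's inequality, the reference chain is within $\delta/2$ of $\pi$ at time
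$$T=\alpha^{-1}\log(e+2\Delta/\delta^2).$$
It remains to simulate it with error $\delta/2$.

*Case $n\le\kappa\sqrt{d+\Delta}$.* Here $n\le V/n$, and Theorem 1 gives the claim.

*Case $n>\kappa\sqrt{d+\Delta}$.* We use the following variant. Take $n'=\lceil\kappa^2(d+\Delta)/n\rceil\le n$ blocks of length $t=T/n'$, and put
$$m=\max\big\{\lceil10^6p^4\beta^2t^2D\rceil,\ \lceil n/n'\rceil\big\}.$$
Let $p$ be the smallest positive even integer with $p\ge2\log(154n'm/\delta)$. Then (7) still holds, $\eta\le T/n$, and the number of steps is $n'm=\widetilde O(n)$.

Compute the pilots with the smaller batches $b_k=k-k^-$ and $n_0=1+\lfloor10^6p\eta\sigma^2\rfloor$. In the proof of Lemma 2, the error of one increment now has $L^p$ norm at most $8\beta\sqrt{ptD}=8\sqrt p\,\varepsilon/\sqrt\eta$. That proof therefore gives
$$|r|\le0.04/\sqrt{p\eta},\qquad r=\nabla L(a_k)-\hat g_k,\tag{10}$$
for all blocks, except with probability $2n'e^{-p}$. The pilots cost $O(p(n'+n_0))=\widetilde O(1+V/n)$ data queries.

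Omit step 2. For each local step, draw $y^\circ\sim\mathcal N(x,\eta I)$ and put
$$y=y^\circ-\eta\hat g_k,\qquad\Phi(z)=L(y+\sqrt\eta\,z)-\sqrt\eta\langle\hat g_k,z\rangle.$$
Let $\widehat\Phi$ be $\Phi$ with $\widehat L$ in place of $L$. Move to $y+\sqrt\eta\,z$, where $z=\mathrm{Reject}(\mathcal N(0,I),W)$ and $W(z)=\widehat\Phi(Z')-\widehat\Phi(z)$. Completing the square shows that the ideal version of this step is (1).

Outside the exceptional events in the proof of Theorem 1, we have $|y-a|\le9\sqrt{tD}+\eta|r|$. Therefore
$$|\nabla\Phi(z)|\le\sqrt\eta\big(|r|+\beta|y-a|\big)+\beta\eta|z|\le0.08/\sqrt p+9\varepsilon+\beta\eta|z|.$$
Lemma D2 and (9) give $\mathbb Ee^{2w(Z)}\le2$ and
$$\|W(Z)\|_p\le0.16+20\sqrt p\,\varepsilon+0.1\le1/e.$$
So Lemma D1 applies, and the same coupling gives error at most $77n'me^{-p/2}\le\delta/2$. The local steps use no data and $\widetilde O(n)$ energies. ∎

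**Proof of Proposition 1.** Use the variant above, but compute every pilot by a fresh median of means with the same $n_0$. This gives (10). The rest of the argument uses only the smoothness of $L$. Hence $E=\widetilde O(n)$ and
$$G=pn'n_0=\widetilde O\Big(\Big(1+\frac{\kappa^2(d+\Delta)}n\Big)\Big(1+\frac{\sigma^2}{\alpha n}\Big)\Big).$$
Take $n=1+\lceil\sqrt V+(\kappa^2(d+\Delta)\sigma^2/\alpha)^{1/3}\rceil$. Then $G=\widetilde O(n)$. ∎

## C Lower bound

**Proof of Theorem 3.** Rescaling $x$ changes neither $\kappa$ nor $\sigma^2/\alpha$. So we may take $\alpha=1/2$ and $\beta=\kappa/2\ge2$. Let $k=2(E+1)$ and $\rho=3000$, and regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^d$.

*Step 1: the instances.* Let $\theta\in[-\rho,\rho]^k$ and $\lambda>\rho$. Let $P_\theta$ be the product law on $\{-\lambda,\lambda\}^k$ with mean $\theta$. For $\xi\sim P_\theta$, define
$$\ell(x,\xi)=\tfrac12|x|^2-\langle\xi,\Psi(x)\rangle,\qquad L_\theta(x)=\tfrac12|x|^2-\langle\theta,\Psi(x)\rangle.$$
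The initial law $\mu_0$ is uniform on the ball of radius $\sqrt d/8$ about the origin.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/8]$ and equals $1$ on $[1/4,\infty)$. The Hessian of $x\mapsto\chi(|x|)\langle v,x\rangle$ is supported on $1/8\le|x|\le1/4$. Its norm is at most $C_\chi|v|$, where $C_\chi\ge1$ does not depend on $d$. Choose $c$ so small that $E+1\le cd$ implies $C_\chi\rho\sqrt{k/d}\le1/2$. Then $|\theta|\le\sqrt d$ and $d\ge4$.

We use two families.

- **Family I:** $\Psi(x)=x$ and $k\lambda^2=\sigma^2$. Each loss is $1$-smooth, and the gradient variance is at most $\sigma^2$ everywhere.
- **Family II:** $\Psi(x)=\chi(|x|/\sqrt d)\,x$ and $k\lambda^2=(\beta-1)^2d/C_\chi^2$. The Hessian of $\langle v,\Psi\rangle$ has norm at most $C_\chi|v|/\sqrt d$, so each loss is $\beta$-smooth. The noise vanishes on the support of $\mu_0$.

In both families, $L_\theta$ is $\frac12$-strongly convex.

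Compare $e^{-L_\theta}$ with $e^{-|x|^2/2+\langle\theta,x\rangle}$, whose integral lies between $(2\pi)^{d/2}$ and $(2\pi e)^{d/2}$. The two functions agree outside the ball of radius $\sqrt d/4$. That ball has volume at most $(2\pi e/16)^{d/2}$, and on it both functions are at most $e^{d/4}$. Their $L^1$ distance is therefore at most $(e^{3/2}/16)^{d/2}\le1/8$ times the Gaussian integral.

It follows that the target $\pi_\theta$ is within total variation $1/8$ of $\mathcal N(\theta,I)$. By Markov's inequality,
$$\pi_\theta\big(|x_{1:k}-\theta|^2\le16k\big)\ge3/4.\tag{11}$$

It also follows that $\int e^{-L_\theta}\le2(2\pi e)^{d/2}$. The support of $\mu_0$ contains a cube of side $1/4$, and $L_\theta\le d/128+d/8$ on that support. Thus $d\mu_0/d\pi_\theta\le e^{4d}$, and Assumption 3 holds.

*Step 2: energies alone cannot find $\theta$.* Give the algorithm $\xi_1,\dots,\xi_G$ in advance, so that it can answer its own data queries. An energy query reveals one linear functional of $\theta$. Extend the algorithm to all possible replies, with the same query limits. Let $X$ be its output and let $\mathcal A=\{|X_{1:k}-\theta|^2\le16k\}$.

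First suppose that the data have law $P_0$, and that $\theta\sim\mathcal N(0,\rho^2I_k)$ independently of them. Condition on the data, the algorithm's randomness and all replies. By induction on the queries, the component of $\theta$ orthogonal to the queried functionals is still centred Gaussian with variance $\rho^2$ in each direction. This component has dimension at least $j=k/2$.

Project onto $j$ of these directions, and bound the probability of a ball by its volume times the largest density. This gives
$$\mathbb P(\mathcal A)\le\frac{(2\pi e\cdot16k/j)^{j/2}}{(2\pi\rho^2)^{j/2}}=\Big(\frac{32e}{\rho^2}\Big)^{k/4}.$$

The uniform density on $[-\rho,\rho]^k$ is at most $(\pi e/2)^{k/2}$ times the density of $\mathcal N(0,\rho^2I_k)$. Let $\mathbb Q$ be the law under which $\theta$ is uniform on this cube and the data are drawn from $P_0$ independently of $\theta$. Then
$$\mathbb Q(\mathcal A)\le(1600/\rho^2)^{k/4}\le e^{-2k}.\tag{12}$$

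*Step 3: the data must supply the missing information.* Let $\mathbb P$ be the law under which $\theta$ is uniform on the cube and the data are drawn from $P_\theta$. By (11) and the accuracy of the algorithm, $\mathbb P(\mathcal A)\ge1/2$.

In each coordinate, the relative entropy of $P_\theta$ from $P_0$ is at most the $\chi^2$-divergence, which is $\theta_i^2/\lambda^2$. The data processing inequality and (12) give
$$\frac{Gk\rho^2}{\lambda^2}\ge\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}-\log2\ge\frac k2.$$
Hence $G\ge\lambda^2/(2\rho^2)$.

If the prescribed $\lambda$ is at most $\rho$, this inequality follows from $G\ge1$. To see that $G\ge1$, take $\Psi(x)=x$ and $\xi\equiv\theta$. An algorithm with $G=0$ never sees the data, so (12) would contradict $\mathbb P(\mathcal A)\ge1/2$.

In both families we have shown $G(E+1)\ge k\lambda^2/(4\rho^2)$. Family I has $k\lambda^2=\sigma^2/(2\alpha)$, and Family II has $k\lambda^2\ge\kappa^2d/(16C_\chi^2)$. Taking the larger of the two proves the theorem. ∎

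**Proof of Corollary 1.** For part 1, the bound $\widetilde\Omega(V)$ is Theorem 3 with $E=0$. For the upper bound, run Algorithm 1 with $\tau=1$, one block and no swap. Replace the draw of $U$ by $U=-T\hat g+\sqrt T\,Z$, where $\hat g$ averages $1+\lfloor T\sigma^2/\delta^2\rfloor$ gradients at $a_0$. This adds at most $\frac12\sqrt T\,\mathbb E|\hat g-\nabla L(a_0)|\le\delta/2$ to the error and uses no energies. For fixed $\delta$, the cost is $\widetilde O(V)$.

The bound as $\delta\to0$ is the rare-outlier argument of Chen et al. (2026) and Ou & Wang (2026). In the normalization above, take $\Psi(x)=x$ and $\theta=10\delta\le\min\{1,\sigma\}$. Compare $\xi\equiv0$ with the datum that equals $(\sigma^2/\theta,0,\dots,0)$ with probability $\theta^2/\sigma^2$ and is zero otherwise. The two targets are more than $3\delta$ apart in total variation. The two outputs are at most $G\theta^2/\sigma^2$ apart. Hence $G\ge\sigma^2/(100\delta)$.

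For part 2, Theorem 3 shows that either $E+1>cd$ or $G+E+1\ge2\sqrt{G(E+1)}=\widetilde\Omega(\sqrt V)$. Theorem 2 with $n=\lceil\sqrt V\rceil$ gives the upper bound $\widetilde O(\sqrt V)$. Alternatively, $d+1$ exact energies give $\hat g_0$ to any precision by finite differences. This removes $\sigma$, and the total becomes $d+1+\widetilde O(\kappa\sqrt d)=\widetilde O(d)$. ∎

## D Proof of technical lemmas

The first lemma restates the guarantee for the routine of Chen et al. (2026) in the form used above.

**Lemma D1 (Rejection).** *Suppose that, for $z\sim q$, we have $\mathbb Ee^{2w(z)}\le2$ and $\|W(z)\|_p\le1/e$. Then $\mathrm{Reject}(q,W)$ is within total variation $13e^{-p/2}$ of the law proportional to $qe^w$.*

*Proof.* Let $\bar w(z)\in[-1,1]$ be the mean of the clipped variable. By the Poisson generating function, a proposal $z$ is accepted with probability $e^{\bar w(z)-1}\ge e^{-2}$. Without the limits on proposals and copies, the output law is thus proportional to $qe^{\bar w}$.

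We have $|e^w-e^{\bar w}|\le(e^w+e)|w-\bar w|$. By Jensen's inequality,
$$\mathbb E|w-\bar w|^2\le\mathbb E(|W|-1)_+^2\le\mathbb E|W|^p\le e^{-p}.$$
By Cauchy–Schwarz, the two normalized laws differ in total variation by at most
$$\frac{\mathbb E|e^w-e^{\bar w}|}{\mathbb Ee^{\bar w}}\le e(\sqrt2+e)e^{-p/2}\le12e^{-p/2}.$$

All $8p$ proposals fail with probability at most $\exp(-8p/e^2)\le e^{-p}$. The number of copies that $8p$ proposals require is $\mathrm{Poisson}(16p)$. It exceeds $30p$ with probability at most $e^{16(e-1)p-30p}\le e^{-p}$. Finally, $2e^{-p}\le e^{-p/2}$ because $p\ge2$. ∎

**Lemma D2 (Functions of a Gaussian vector).** *Let $\phi\in C^1(\mathbb R^d)$ satisfy $|\nabla\phi(z)|\le A+B|z|$.*

*(i) $\|\phi(Z)-\phi(Z')\|_p\le2\sqrt p\,\|\nabla\phi(Z)\|_p\le2\sqrt p\,(A+B\sqrt{d+p})$.*

*(ii) If $A^2+B^2d\le1/64$, then $\mathbb Ee^{2(\mathbb E\phi(Z')-\phi(Z))}\le2$.*

*Proof.* The Maurey–Pisier inequality (Pisier, 1986), with its constant rounded up to $2$, states that
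$$\mathbb EF\big(\phi(Z)-\phi(Z')\big)\le\mathbb EF\big(2\langle\nabla\phi(Z),Z'\rangle\big)$$
for every convex $F$. Taking $F(u)=|u|^p$ gives (i). Taking $F(u)=e^{-2u}$ and using Jensen's inequality bounds the expectation in (ii) by
$$\mathbb Ee^{8|\nabla\phi(Z)|^2}\le e^{16A^2}(1-32B^2)^{-d/2}\le e^{32(A^2+B^2d)}\le2.\qquad∎$$

**Lemma D3 (Norm bound).** *If $\mathbb Ee^{\langle v,X\rangle}\le e^{\Delta/2+S|v|^2/2}$ for all $v\in\mathbb R^d$, then $\mathbb P(|X|^2>4SD)\le e^{-p}$.*

*Proof.* If $S=0$, then $X=0$. Otherwise, average the hypothesis over $v\sim\mathcal N(0,I/(2S))$. This gives $\mathbb Ee^{|X|^2/(4S)}\le e^{\Delta/2}2^{d/2}$. Since $D=d+\Delta+p$, Markov's inequality finishes the proof. ∎
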